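# Sharp Stability Bounds for Signal Reconstruction Guided by a Monotone Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sample consistent reconstruction is studied when the guiding orthoprojector is replaced by a monotone high-pass filter, i.e., by a positive combination of ideal filters. Every ideal filter in the combination is assumed to be stable, with largest nontrivial angle at most $\theta$. The worst norm of the resulting reconstruction is determined, up to factors depending only on $\theta$, for every number $n$ of cutoffs and every condition number $\kappa$ of the filter. It is of order $k^{-n}$ if $\kappa$ is unrestricted, and of order $\kappa^{(1-k)/2}$ if $n$ is unrestricted, where $k$ is the elliptic modulus with nome $(1-\sin\theta)/(1+\sin\theta)$. Only cutoffs that are both undersampled and oversampled contribute to the growth. For small angles, an exact limit is found, and stability is lost at $\theta\log n=\pi^2/2$.

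*Averaging law: "A blend of safe filters need not be safe."*

## I. Introduction

Guided reconstruction selects, among all signals with a given sample, one that is closest to a guiding subspace, such as a space of bandlimited signals. Knyazev, Gadde, Mansour, and Tian [1] analyze this procedure without assuming that the sampling and guiding subspaces match in any way. After the intersections are factored out, stability is governed by the largest nontrivial angle between the two subspaces. Their theory thus assigns a stability constant to every bandwidth, whether it is too small or too large for the available samples.

The distance to a space of bandlimited signals is measured by an ideal high-pass filter, whereas filters used in practice rise gradually. It is remarked in [1, Sec. IV-A] that a general filter can take the place of the orthoprojector, and this case is not analyzed there.

A monotone filter is a positive combination of ideal ones, which suggests the following question. *If reconstruction is stable at every cutoff, how stable is it for a monotone filter?* One might expect a combination to be no worse than its worst member. We show that it can be exponentially worse, however small the angles are, and we find the exact rate.

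### A. Notation

Let $\mathcal H$ be a Hilbert space, and let $S$ be the orthoprojector onto a closed sampling subspace $\mathcal S$. We write $\mathcal N=\mathcal S^\perp$. Real spaces are complexified when needed. A *projector* is a bounded idempotent. If $P\ne0,I$ is a projector, then $\|I-P\|=\|P\|$; see [2].

We fix an orthogonal decomposition into bands $\mathcal H=\mathcal H_0\oplus\dots\oplus\mathcal H_n$, some of which may be zero, with orthoprojectors $\Pi_j$. The guiding subspace at *cutoff* $l=1,\dots,n$ is
$$\mathcal T_l=\mathcal H_0\oplus\dots\oplus\mathcal H_{l-1}.$$
Its orthoprojector is $T_l$, and $T_l^\perp=I-T_l$. We also set $\mathcal T_0=\{0\}$ and $\mathcal T_{n+1}=\mathcal H$. The sign $\asymp$ denotes two-sided bounds with positive constants depending only on the angle $\theta$.

### B. Prior work

The role of the angle for a single guiding subspace goes back to Unser and Aldroubi [3]. It is developed in [1] and by Berger, Gröchenig, and Matz [4]. Binev et al. [5] treat nested subspaces with prescribed approximation tolerances, which is a different problem from minimizing a filter energy.

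Minimizing a quadratic energy leads to a weighted projector. If the weight has condition number $\kappa$, the Wielandt inequality [6, Sec. 7.4] bounds the norm of this projector by $(\kappa^{1/2}+\kappa^{-1/2})/2$. This is sharp when nothing is known about the angles.

Stewart [7] and O'Leary [8] express the supremum over *all* positive diagonal weights through the angles to *all* coordinate subspaces. Antezana, Corach, Ruiz, and Stojanoff [9, Theorem 4.4] prove this identity in Hilbert spaces. In that setting, a general weight is indeed no worse than the worst weight with entries $0$ and $1$. Our question is whether this survives for ordered weights, where only one chain of subspaces is controlled. Forsgren and Sporre [10] prove that the supremum is finite over nonnegative combinations of fixed semidefinite matrices, and widely separated weights give the layered least squares of Vavasis and Ye [11]. We are not aware of sharp bounds in terms of the angles along a chain.

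Several of our tools are classical. Theorem 1 is a form of Arveson's interpolation theorem [12]. Conjugation by analytic families of weights is used by Combes and Thomas [13], and together with the Schwarz lemma by Shneiberg [14]. The numerical range of a projector is known to be an ellipse [15].

### C. Main contributions

We prove that the worst norm of the reconstruction is of order
$$\sqrt\kappa\,\exp\Big(-n\operatorname{arsinh}\Big(k\sinh\frac{\log\kappa}{2n}\Big)\Big),$$
uniformly in $n$ and $\kappa$. Here $k$ is the pseudohyperbolic distance between the foci of an ellipse of eccentricity $\cos\theta$. In particular, the Wielandt exponent $1/2$ is replaced by the sharp exponent $(1-k)/2$, and the ordered analog of the Stewart–O'Leary identity fails by a factor of order $k^{-n}$.

The upper bound holds filter by filter and identifies the cutoffs responsible for the growth. The extremal examples are explicit, have dimension $2n+2$, and can be realized by sampling vertices of a graph. We also find the exact limit of the worst norm for small angles, and show that with infinitely many cutoffs the reconstruction may fail to exist.

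## II. Monotone Filters as Guides

A *monotone filter* is an operator
$$A=\sum_{j=0}^n a_j\Pi_j=a_0I+\sum_{l=1}^n(a_l-a_{l-1})T_l^\perp,\qquad 0<a_0<\dots<a_n.$$
Its logarithmic steps are $t_l=\log(a_l/a_{l-1})$, and its condition number is at most $a_n/a_0$. The reconstruction $R_Af$ of a signal $f$ is the unique solution of
$$\min_g\ \langle Ag,g\rangle\quad\text{subject to}\quad Sg=Sf. \tag{1}$$
The optimality condition is $Ag\in\mathcal S$. Hence the error operator $P_A=I-R_A$ is the projector onto $\mathcal N$ along $A^{-1}\mathcal S$. The norm $\|R_A\|$ is the largest amplification of noise in the sample.

We fix $0<\theta<\pi/2$ and make one assumption.

**(H)** *Stability at every cutoff.* For $l=1,\dots,n$ and all $v\in\mathcal N$,
$$\cos\theta\,\operatorname{dist}(v,\mathcal N\cap\mathcal T_l)\le\|T_l^\perp v\|.$$

By [1, Sec. VI], this means that the largest nontrivial angle between $\mathcal S$ and $\mathcal T_l$ is at most $\theta$. The condition is symmetric in $\mathcal N$ and $\mathcal T_l$, and it implies that $\mathcal N+\mathcal T_l$ is closed. Under (H), the normal (minimum norm) reconstruction guided by any one $\mathcal T_l$ has norm at most $\sec\theta$ [1, Theorem 8].

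**Definition 1.** A cutoff $l$ is *mixed* if both $\mathcal N\cap\mathcal T_l\ne\{0\}$ and $\mathcal S\cap\mathcal T_l^\perp\ne\{0\}$.

The first condition is undersampling: the guided reconstruction is not unique. The second is oversampling: the consistent and the strictly guided reconstructions of [1] can differ.

The bounds are expressed through the ellipse
$$\Omega=\{w\in\mathbb C:\ |w|+|1-w|<\sec\theta\}.$$
Let $\Psi$ be the conformal map of the unit disk onto $\Omega$ with $\Psi(0)=1$ and $\Psi'(0)>0$. It is continuous on the closed disk, and real and increasing on $(-1,1)$. We define $k=k(\theta)\in(0,1)$ by
$$\Psi(-k)=0.$$
The Appendix identifies $k$ as an elliptic modulus.

The *cost* of a logarithmic step $t$ is
$$\gamma(t)=\frac t2-\operatorname{arsinh}\Big(k\sinh\frac t2\Big). \tag{2}$$
Its derivative decreases from $(1-k)/2$ to $0$. Thus $\gamma$ is increasing and concave, with
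$$\gamma(0)=0,\qquad \gamma'(0)=\frac{1-k}2,\qquad \gamma(\infty)=\log\frac1k. \tag{3}$$

## III. A Common Reconstruction for All Cutoffs

We first restate (H) in terms of one projector. Arveson's distance formula [12] is used in the following form, which also follows by repeated use of Parrott's theorem [16]. Let $X:\mathcal S\to\mathcal N$ be bounded, and let $\mathcal S_l\subseteq\mathcal S$ and $\mathcal N_l\subseteq\mathcal N$ be finite increasing chains of closed subspaces. Then
$$\min_{Y:\ Y\mathcal S_l\subseteq\mathcal N_l\ \forall l}\|X+Y\|=\max_l\ \sup_{s\in\mathcal S_l,\ \|s\|\le1}\operatorname{dist}(Xs,\mathcal N_l). \tag{4}$$

**Theorem 1** (Based on [12]). *Assumption (H) holds if and only if there is a projector $E$ onto $\mathcal N$ with $\|E\|\le\sec\theta$ and $E\mathcal T_l\subseteq\mathcal T_l$ for all $l$.*

*Proof.* Put $\mathcal N_l=\mathcal N\cap\mathcal T_l$. If $E$ exists and $v\in\mathcal N$, then $v=ET_lv+ET_l^\perp v$ with $ET_lv\in\mathcal N_l$. This gives (H).

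Conversely, assume (H). The subspace $\mathcal T_j+\mathcal N_{j+1}=(\mathcal T_j+\mathcal N)\cap\mathcal T_{j+1}$ is closed. Let $\mathcal M_j\subseteq\mathcal H_j$ be its orthogonal complement in $\mathcal T_{j+1}$. By induction on $j$, the space $\mathcal T_{j+1}$ is the direct sum of $\mathcal N_{j+1}$ and $\mathcal M_0\oplus\dots\oplus\mathcal M_j$. Hence the projector $E_0$ onto $\mathcal N$ along $\mathcal M_0\oplus\dots\oplus\mathcal M_n$ leaves every $\mathcal T_l$ invariant.

Write $E_0=I-S+XS$ with $X:\mathcal S\to\mathcal N$. For $v\in\mathcal T_l\ominus\mathcal N_l$, the symmetric form of (H) gives $\|Sv\|\ge\cos\theta\|v\|$. Thus $\mathcal S_l=S\mathcal T_l$ is closed. Since $E_0v\in\mathcal N_l$, we also get
$$\operatorname{dist}(XSv,\mathcal N_l)\le\|(I-S)v\|\le\tan\theta\,\|Sv\|.$$
Take a minimizing $Y$ in (4) and put $E=E_0+YS$. This projector has range $\mathcal N$ and leaves every $\mathcal T_l$ invariant. Moreover, $\|E\|^2\le1+\|X+Y\|^2\le\sec^2\theta$. ∎

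The operator $R=I-E$ is a sample consistent reconstruction of norm at most $\sec\theta$. It satisfies the axioms of [1, Sec. III] for all the guides at once, as well as the quotient space error bounds
$$\operatorname{dist}(f-Rf,\ \mathcal N\cap\mathcal T_l)\le\sec\theta\,\operatorname{dist}(f,\mathcal T_l).$$
We fix such $E$ and $R$ whenever (H) is assumed.

## IV. Scaled Projectors

For $z\in\mathbb C^n$, define
$$D_z=\sum_{j=0}^n z_1\cdots z_j\,\Pi_j,\qquad E(z)=\sum_{i\le j}z_{i+1}\cdots z_j\,\Pi_iE\Pi_j,$$
where empty products equal $1$. If no $z_l$ vanishes, then $E(z)=D_z^{-1}ED_z$, and its range is $\mathcal N(z)=D_z^{-1}\mathcal N$. By continuity, $E(z)$ is a projector for every $z$. If all $|z_l|=1$, then $D_z$ is unitary. The maximum principle therefore gives
$$\|E(z)\|\le\sec\theta\quad\text{whenever all }|z_l|\le1. \tag{5}$$

Operations on vectors of parameters are understood coordinatewise. With $r_l=e^{-t_l}$ we have $A=a_0D_r^{-1}$. For positive $y$ we have $\mathcal N(y)^\perp=D_y\mathcal S$. Consequently, for positive $x$ and $y$ with $xy=r$,
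$$D_x^{-1}P_AD_x\ \text{ is the projector onto }\mathcal N(x)\text{ along }\mathcal N(y)^\perp. \tag{6}$$

The choice $x=y=\sqrt r$ makes this projector orthogonal, but undoing the scaling costs $\sqrt{a_n/a_0}$. To pay less, we move $x$ and $y$ apart. The next proposition tells how far they can be moved, in terms of
$$d(x,y)=\max_l\frac{|x_l-y_l|}{1-x_ly_l}.$$

**Proposition 1.** *Let $x,y\in(0,1)^n$ and $d(x,y)\le\rho$, where $0<\rho<1$. Then*
$$\operatorname{Re}\langle E(x)u,u\rangle\ge\Psi(-\rho)\|u\|^2\quad\text{for all }u\in\mathcal N(y). \tag{7}$$
*If $\rho<k$, so that $\eta=\Psi(-\rho)>0$, the following also hold.*

*(i) If $v\in\mathcal N(x)$ and $f-v\perp\mathcal N(y)$, then $\|v\|\le\eta^{-1}\sec\theta\,\|f\|$.*

*(ii) $E(x)$ maps $\mathcal N(y)$ bijectively onto $\mathcal N(x)$, and the inverse has norm at most $\eta^{-1}$.*

*Proof.* Relative to its range and the orthogonal complement, a projector $P$ with $\|P\|\le\sec\theta$ has the form $\begin{pmatrix}I&X\\0&0\end{pmatrix}$ with $\|X\|\le\tan\theta$. Let $c$ and $s$ be the norms of the two components of a unit vector $u$. Then, for some $\xi$ with $|\xi|\le\tan\theta$,
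$$\langle Pu,u\rangle=c(c+s\xi),\qquad 1-\langle Pu,u\rangle=s(s-c\xi). \tag{8}$$
By the Cauchy–Schwarz inequality, the moduli of these two numbers add up to at most $(1+|\xi|^2)^{1/2}\le\sec\theta$. Hence $\langle Pu,u\rangle\in\overline\Omega$.

Now put
$$z_l(\zeta)=\frac{y_l+c_l\zeta}{1+y_lc_l\zeta},\qquad c_l=\frac{x_l-y_l}{\rho(1-x_ly_l)}\in[-1,1].$$
This maps the unit disk into the unit polydisk, with $z(0)=y$ and $z(\rho)=x$. For a unit vector $u\in\mathcal N(y)$, the holomorphic function $\chi(\zeta)=\langle E(z(\zeta))u,u\rangle$ takes values in $\overline\Omega$ by (5). Since $\chi(0)=1\in\Omega$, it takes values in $\Omega$.

The Schwarz lemma, applied to $\Psi^{-1}\circ\chi$, gives $\chi(\rho)\in\Psi(\{|\zeta|\le\rho\})$. A conformal map onto a convex domain takes concentric disks to convex sets [17, Sec. 2.5]. The set above is also symmetric about the real axis, so its smallest real part is $\Psi(-\rho)$. This proves (7).

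For (i), exchange $x$ and $y$ in (7) to get
$$\eta\|v\|^2\le\operatorname{Re}\langle E(y)v,v\rangle=\operatorname{Re}\langle E(y)v,f\rangle\le\sec\theta\,\|v\|\|f\|.$$

For (ii), inequality (7) gives $\|E(x)u\|\ge\eta\|u\|$ on $\mathcal N(y)$. It also shows that the compression of $E(x)$ to $\mathcal N(y)$ is coercive, hence invertible. Given $v\in\mathcal N(x)$, we can therefore find $u\in\mathcal N(y)$ with $v-E(x)u\perp\mathcal N(y)$. Part (i) with $f=0$ gives $v-E(x)u=0$. ∎

## V. Stability Bound

Using Proposition 1(i) with $\rho$ slightly below $k$ would lose an unbounded factor. We work instead at $\rho=k$, where (7) only gives an operator with nonnegative real part. This is enough, because the upper triangular blocks of such an operator are controlled by the lower triangular ones.

**Theorem 2.** *Under (H), every monotone filter satisfies*
$$\|R_A\|\le C_\theta\exp\Big(\sum_{l\text{ mixed}}\gamma(t_l)\Big), \tag{9}$$
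*where $C_\theta$ depends only on $\theta$.*

*Proof.* We first choose the scalings. Write $\gamma_l=\gamma(t_l)$ and $\mu_l=t_l/2-\gamma_l$. By (2) and (3),
$$\sinh\mu_l=k\sinh(t_l/2),\qquad \mu_l\ge kt_l/2>k\gamma_l.$$
Put
$$x_l=e^{-\gamma_l},\qquad y_l=e^{\gamma_l-t_l},\qquad w_l=e^{-k\gamma_l}.$$
Then $xy=r$, and $x,y,xw,yw,y/w$ all belong to $(0,1)^n$. The identity
$$\frac{|e^{-\alpha}-e^{-\beta}|}{1-e^{-\alpha-\beta}}=\frac{\sinh(|\alpha-\beta|/2)}{\sinh((\alpha+\beta)/2)}$$
gives $d(x,y)=k$, and also
$$d(xw,yw)=\max_l\frac{\sinh\mu_l}{\sinh(t_l/2+k\gamma_l)},\qquad d(xw,y/w)=\max_l\frac{\sinh(\mu_l-k\gamma_l)}{\sinh(t_l/2)}.$$

Let $b=k\gamma(1)$. Concavity gives $k\gamma_l\ge b\min(t_l,1)$. Hence, for $0<\alpha\le t_l$,
$$\frac{\sinh(\alpha+k\gamma_l)}{\sinh\alpha}\ge1+k\gamma_l\coth\alpha\ge1+\frac{k\gamma_l}{\min(\alpha,1)}\ge1+b.$$
Taking $\alpha=t_l/2$ and $\alpha=\mu_l-k\gamma_l$ shows that both $d(xw,yw)$ and $d(xw,y/w)$ are at most $k/(1+b)$. We set
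$$\eta=\Psi\Big(-\frac k{1+b}\Big)\in(0,1),\qquad K=\eta^{-2}\sec\theta.$$

Next we construct the operator with nonnegative real part. Let $s_j=\gamma_1+\dots+\gamma_j$ and $G=\sum_js_j\Pi_j$, so that $D_x=e^{-G}$ and $D_w=e^{-kG}$. Put
$$F=e^GP_Ae^{-G},\qquad F_1=e^{kG}Fe^{-kG}.$$
By (6), $F_1$ projects onto $\mathcal N(xw)$ along $\mathcal N(y/w)^\perp$. Proposition 1(i) gives $\|F_1\|\le\eta^{-1}\sec\theta$. By Proposition 1(ii), there is an operator $Z_1$ with range in $\mathcal N(yw)$ such that $E(xw)Z_1=F_1$ and $\|Z_1\|\le K$.

The operator $Z=e^{-kG}Z_1e^{kG}$ has range in $\mathcal N(y)$ and satisfies $E(x)Z=F$. By (6), $f-Ff\perp\mathcal N(y)$ for every $f$. Thus (7) with $\rho=k$ gives
$$\operatorname{Re}\langle f,Zf\rangle=\operatorname{Re}\langle E(x)Zf,Zf\rangle\ge0,$$
that is, $Z+Z^*\ge0$.

We now bound the blocks of $Z$. For an integer $i\ge0$, let $Q_i$ be the spectral projector of $G$ for $[i,i+1)$. If $i\le j$, then
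$$\|Q_jZQ_i\|\le e^{-kj}Ke^{k(i+1)}\le eK.$$
In particular, the diagonal blocks of $Z+Z^*$ have norm at most $2eK$. By positivity, so do all its blocks. Subtracting the blocks of $Z^*$, we obtain
$$\|Q_iZQ_j\|\le3eK\quad\text{for all }i,j. \tag{10}$$

It remains to undo the scaling. We have $P_A=EY$ with $Y=e^{-G}Ze^G$. Let $p$ be the largest $l\in\{0,\dots,n\}$ with $\mathcal N\cap\mathcal T_l=\{0\}$. Let $m$ be the smallest $l\in\{1,\dots,n+1\}$ with $\mathcal S\cap\mathcal T_l^\perp=\{0\}$. The mixed cutoffs are those with $p<l<m$.

Since $E\mathcal T_p\subseteq\mathcal N\cap\mathcal T_p$, we have $E=ET_p^\perp$. The sum $\mathcal N+\mathcal T_m$ is closed and dense, so it equals $\mathcal H$, and therefore $R=T_mR$. Consequently,
$$P_A=P_AE+P_AR=E+E\,(T_p^\perp YT_m)\,R.$$
By (10),
$$\|T_p^\perp YT_m\|\le3eK\sum_{i\ge\lfloor s_p\rfloor}\ \sum_{j\le\lfloor s_{m-1}\rfloor}e^{j+1-i}\le\frac{3e^3K}{(1-e^{-1})^2}\,e^{s_{m-1}-s_p}.$$
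If there are mixed cutoffs, $s_{m-1}-s_p$ is the sum in (9). Otherwise it is nonpositive. Since $\|R_A\|\le1+\|P_A\|$, bound (9) holds with $C_\theta=153\,\eta^{-2}\sec^3\theta$. ∎

If no cutoff is mixed, all monotone filters are uniformly stable. This is the case if $\mathcal H$ is the direct sum of $\mathcal N$ and one of the $\mathcal T_l$, as in [3]. It is also the case for $\mathcal S$ in general position in a finite-dimensional space. Growth is therefore possible only in the full generality allowed in [1], where both intersections can be nontrivial.

Theorem 2 extends by continuity in two directions.

First, let $a_0=0$. By (H), the compression $B$ of $A$ to $\mathcal N$ has closed range and null space $\mathcal N\cap\mathcal T_1$. As $\varepsilon\downarrow0$, the operator $P_{A+\varepsilon I}=(B+\varepsilon I)^{-1}(I-S)(A+\varepsilon I)$ tends to the sum of $B^\dagger(I-S)A$ and the orthoprojector onto this null space. Thus (9) holds for the normal solution of (1), with $t_1=\infty$.

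Second, let $A$ be any positive operator with condition number $\kappa$ whose spectral subspaces for the intervals $[0,\lambda)$ satisfy the inequality in (H). Uniform approximation by step functions, together with $\gamma(t)\le(1-k)t/2$, gives $\|R_A\|\le C_\theta\kappa^{(1-k)/2}$.

## VI. Sharpness and Existence

The extremal examples come from the case of equality in the Schwarz lemma.

**Theorem 3.** *Let $n\ge1$ and $t>0$. Take $\mathcal H_j=\mathbb R^2$ and $a_j=e^{jt}$ for $j=0,\dots,n$. There is a sampling subspace satisfying (H) for which*
$$\|R_A\|\ge\frac{\cos\theta}{\sqrt2}\,e^{(n+1)\gamma(t)}.$$

*Proof.* Put $x=e^{-\gamma(t)}$ and $y=e^{\gamma(t)-t}$, so that $0<y<x<1$. Write $b_a(z)=(z-a)/(1-az)$. As in the proof of Theorem 2, $b_x(y)=-k$. Thus $\varphi=\Psi\circ b_x$ maps the disk conformally onto $\Omega$, with $\varphi(x)=1$ and $\varphi(y)=0$.

The function $\varphi(\varphi-1)/(b_xb_y)$ is holomorphic in the disk, continuous and nonzero on its closure, and positive on $(y,x)$. Let $\sigma$ be its square root that is positive on $(y,x)$, and set
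$$\Phi=\begin{pmatrix}\varphi&b_y\sigma\\-b_x\sigma&1-\varphi\end{pmatrix}.$$
This matrix has trace $1$ and determinant $0$, so it is a projector. Its Taylor coefficients are real. On the unit circle, the Frobenius norms of $\Phi$ and $I-\Phi$ both equal $|\varphi|+|1-\varphi|=\sec\theta$. With $e_1=(1,0)^T$, we also have
$$\Phi(x)e_1=e_1,\qquad \Phi(y)^*e_1=0. \tag{11}$$

Let $\omega=\sqrt{1-y/x}$, and define $W$ on $\ell^2(\{0,1,\dots\})$ by
$$(Wg)_0=yg_0+\omega g_1,\qquad (Wg)_j=g_{j+1}\quad(j\ge1).$$
Since $y^2+\omega^2\le1$, this is an upper triangular contraction. Let $W_n$ be its restriction to the coordinates $0,\dots,n$. Direct substitution shows that
$$g=(\omega^{-1},x,x^2,\dots),\qquad h=(\omega^{-1},y^{-1},\dots,y^{-n})$$
satisfy $Wg=xg$ and $W_n^*h=yh$. Also, $h_j=a_jg_j$ for $j\le n$.

By the matrix von Neumann inequality [18], evaluation at a contraction is a contractive homomorphism on matrix functions that are holomorphic in the disk and continuous on its closure. Hence $\Phi(W)$ and $I-\Phi(W)$ are projectors of norm at most $\sec\theta$. The restriction $E=\Phi(W_n)$ of $\Phi(W)$ to $\mathcal H=\mathbb R^2\otimes\mathbb R^{n+1}$ leaves every $\mathcal T_l$ invariant. Let $\mathcal N$ be its range, so that $\mathcal S=\ker E^*$. Theorem 1 gives (H).

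Split $e_1\otimes g=v+v'$, where $v\in\mathcal H$ and $v'$ is supported on $j>n$. By (11), $E^*Av=E^*(e_1\otimes h)=0$. Thus $Av\in\mathcal S$ and $R_Av=v$. The signal $f=v-Ev$ has the same sample as $v$, so $R_Af=v$ as well.

Again by (11), $\Phi(W)$ fixes $v+v'$. Hence $f=-(I-\Phi(W))v'$ and $\|f\|\le\sec\theta\|v'\|$. Since $g_0\ge1$,
$$\sec^2\theta\,\|R_A\|^2\ge\frac{\|v\|^2}{\|v'\|^2}\ge x^{-2n-2}-1.$$
Adding the inequality $\sec^2\theta\,\|R_A\|^2\ge1$ completes the proof. ∎

Let $M(\theta,n,\kappa)$ be the supremum of $\|R_A\|$ over all spaces with $n$ cutoffs, all sampling subspaces satisfying (H), and all monotone filters with $a_n/a_0\le\kappa$. Let $M(\theta,n)=\sup_\kappa M(\theta,n,\kappa)$. We can now answer the question of the Introduction.

**Theorem 4.** *For all $n\ge1$ and $\kappa>1$,*
$$\frac{\cos\theta}{\sqrt2}\ \le\ \frac{M(\theta,n,\kappa)}{\exp\big(n\gamma(n^{-1}\log\kappa)\big)}\ \le\ C_\theta.$$
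*In particular,*
$$M(\theta,n)\asymp k^{-n},\qquad \sup_nM(\theta,n,\kappa)\asymp\kappa^{(1-k)/2}.$$

*Proof.* Since $\gamma$ is increasing and concave, $\sum_l\gamma(t_l)\le n\gamma(n^{-1}\log\kappa)$. Theorem 2 gives the upper bound, and Theorem 3 with $t=n^{-1}\log\kappa$ gives the lower bound. The two suprema follow from (3). ∎

For one guiding subspace, an angle below $\pi/2$ guarantees that every signal has a reconstruction [1, Theorem 8]. For a filter with infinitely many levels, no positive bound on the angles is small enough.

**Theorem 5.** *For every $\theta\in(0,\pi/2)$ there are a sampling subspace and a bounded injective $A\ge0$ such that all spectral subspaces of $A$ for the intervals $[0,\lambda)$ satisfy the inequality in (H), but (1) has no solution for some $f$.*

*Proof.* Take the examples of Theorem 3 with $t=\log2$ and $n=1,2,\dots$. Rescale the $n$th filter $A_n$ to have norm $1$, which does not change $R_{A_n}$, and form the orthogonal sum. The inequality in (H) passes to orthogonal sums.

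The norms $\|R_{A_n}\|$ grow geometrically, so there are $f_n$ with $\sum_n\|f_n\|^2<\infty$ and $\|R_{A_n}f_n\|=1$. A minimizer for $f=\bigoplus_nf_n$ would have the components $R_{A_n}f_n$, which are not square summable. ∎

## VII. Small Angles

As $\theta\to0$, the rate $\log(1/k)$ becomes exponentially small, while $C_\theta$ grows. In this regime the worst norm has an exact limit. The factor $\pi^{-1}\log n$ in it is the same as in the norm of triangular truncation [19].

**Theorem 6.** *Let $\theta\to0$ and $n\to\infty$ so that $\theta\log n\to\tau\in(0,\infty)$. Then*
$$M(\theta,n)\to\begin{cases}\sec(\tau/\pi),&\tau<\pi^2/2,\\ \infty,&\tau\ge\pi^2/2.\end{cases}$$

*Proof.* We may assume that $\mathcal N\ne\{0\},\mathcal H$, so that $\|R_A\|=\|P_A\|$.

For the upper bound, let $\tau/\pi<\beta<\pi/2$ and $\varepsilon>0$, and put $\rho=e^{-\varepsilon/n}$. Choose $x_l=\max(\rho,\sqrt{r_l})$ and $y=r/x$. Then $d(x,y)\le\rho$, and $F=D_x^{-1}P_AD_x$ satisfies $\|P_A\|\le e^\varepsilon\|F\|$.

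Let $v=Ff$ be a unit vector. By (6), $v$ and $f$ have the same orthogonal projection onto $\mathcal N(y)$. If $c$ is its norm, then $c\le\|f\|$, while (7) and (8) give
$$\Psi(-\rho)\le\operatorname{Re}\langle E(y)v,v\rangle\le c^2+\tan\theta.$$
Therefore $\|F\|^{-2}\ge\Psi(-\rho)-\tan\theta$.

Let $\lambda_\theta$ be the hyperbolic density of $\Omega$, normalized to be $2/(1-|z|^2)$ on the disk. For $0<s<1$, the domains $(\Omega-s)/\theta$ converge, in the sense of kernels, to the horizontal strip of half-width $\sqrt{s(1-s)}$. By Carathéodory's kernel theorem [17, Sec. 3.1], their normalized conformal maps converge locally uniformly. Hence $\theta\lambda_\theta(s)\to\pi/(2\sqrt{s(1-s)})$, and Fatou's lemma gives
$$\liminf\ \theta\int_{\cos^2\beta}^1\lambda_\theta(s)\,ds\ge\pi\beta>\tau.$$
On the other hand, by conformal invariance,
$$\theta\int_{\Psi(-\rho)}^1\lambda_\theta(s)\,ds=\theta\log\frac{1+\rho}{1-\rho}\to\tau.$$
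Thus $\Psi(-\rho)>\cos^2\beta$ eventually, and $\limsup M(\theta,n)\le e^\varepsilon\sec\beta$. We let $\varepsilon\to0$ and $\beta\to\tau/\pi$.

For the lower bound, define $\psi>0$ by $\cosh\psi=\sec\theta$, and put
$$\alpha(z)=\frac\psi\pi\log\frac{1+z}{1-z},\qquad \nu(z)=\begin{pmatrix}\cos\alpha(z)\\ \sin\alpha(z)\end{pmatrix},\qquad \Phi=\nu\nu^T.$$
In the disk, $\Phi(z)$ is a projector of norm $\cosh(2\operatorname{Im}\alpha(z))\le\sec\theta$. The upper triangular block Toeplitz operator formed from its Taylor coefficients is therefore a projector of norm at most $\sec\theta$. Let $E$ be its restriction to the first $n+1$ blocks, and let $\mathcal N$ be the range of $E$. Theorem 1 gives (H).

Take $a_j=e^{jt}$. For $u\in\mathcal N$, the signal $f=(AEA^{-1})^*u$ satisfies $A(u-f)=(I-E^*)Au\in\mathcal S$, so $P_Af=u$. As $t\to\infty$, $AEA^{-1}$ tends to its block diagonal $e_1e_1^T\otimes I$. Hence
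$$\|u\|\le M(\theta,n)\,\|(e_1e_1^T\otimes I)u\|\quad\text{for all }u\in\mathcal N.$$

Fix $\Lambda>0$, and put $x=e^{-\Lambda/n}$, $v=\nu(x)\otimes(1,x,\dots,x^n)$, and $u=Ev$. The Toeplitz operator fixes $\nu(x)\otimes(x^j)_{j\ge0}$. Estimating the tail as in Theorem 3, we get $\|u-v\|\le\delta\|v\|$ with $\delta=\sec\theta\,(e^{2\Lambda}-1)^{-1/2}$. Therefore
$$M(\theta,n)\ge\frac{1-\delta}{|\cos\alpha(x)|+\delta}.$$
Since $\psi/\theta\to1$, we have $\alpha(x)\to\tau/\pi$. Letting $\Lambda\to\infty$ afterwards proves the lower bound for $\tau\le\pi^2/2$. The case $\tau>\pi^2/2$ follows because $M(\theta,n)$ is nondecreasing in $n$. ∎

## VIII. Comparison with Regularized Reconstruction

For an ideal filter, the regularized reconstructions fill the interior of the reconstruction set [1, Theorem 11]. For a monotone filter, they form the curve $g_\lambda=(S+\lambda A)^{-1}Sf$, $\lambda>0$. The next proposition transfers our bounds to this curve. It also shows that the instability disappears if the energy need only be minimized up to a constant factor.

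**Proposition 2.** *We have $\sup_{\lambda>0}\|(S+\lambda A)^{-1}S\|=\|R_A\|$. Under (H), the reconstruction $R$ of Sec. III, which has norm at most $\sec\theta$, satisfies*
$$\|A^{1/2}Rf\|\le\sec\theta\,\|A^{1/2}R_Af\|$$
*for all signals $f$ and all monotone filters $A$.*

*Proof.* Since $\lambda Ag_\lambda=S(f-g_\lambda)\in\mathcal S$, we have $g_\lambda=R_Ag_\lambda=R_ASg_\lambda$. Moreover,
$$\|Sg_\lambda\|^2\le\langle(S+\lambda A)g_\lambda,g_\lambda\rangle=\langle Sf,Sg_\lambda\rangle.$$
Thus $\|g_\lambda\|\le\|R_A\|\|Sf\|$. As $\lambda\to0$, $Sg_\lambda=Sf-\lambda Ag_\lambda\to Sf$, so $g_\lambda\to R_Af$. This proves the first claim.

For the second, $Rf=RR_Af$, and $A^{1/2}RA^{-1/2}=I-E(\sqrt r)$ has norm at most $\sec\theta$ by (5). ∎

## IX. Graph Signals

The examples of Theorem 3 also occur when a graph signal is sampled on a set of vertices. Take disjoint sets $V_1$ and $V_2$ with
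$$|V_2|=\dim\mathcal N+1,\qquad |V_1|>\dim\mathcal S,\qquad |V_1|\ge|V|\cos^2\theta,$$
where $V=V_1\cup V_2$. For fixed $\theta$, this needs $O(n)$ vertices. Identify $\mathcal N$ isometrically with the zero-mean signals supported on $V_2$, and $\mathcal S$ with a space of zero-mean signals supported on $V_1$. Then $\mathbb R^V=\mathcal H\oplus\mathcal W$, where $\mathcal W$ contains the constant signal $\mathbf 1$. Sampling on $V_1$ preserves both summands.

For small $\varepsilon>0$, the matrix
$$L=I-\frac{\mathbf 1\mathbf 1^T}{|V|}+\varepsilon\sum_jj\,\Pi_j$$
has zero row sums and negative off-diagonal entries. It is therefore the combinatorial Laplacian of a weighted graph. Its proper nonzero spaces of bandlimited signals are $\operatorname{span}(\mathbf 1)$ and the spaces $\mathcal T_l\oplus\mathcal W$. The first satisfies the inequality in (H) because $|V_1|\ge|V|\cos^2\theta$, and the others inherit it from $\mathcal T_l$.

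Let $h$ be a nondecreasing function with $h(0)=a_0$ and $h(1+\varepsilon j)=a_j$. Then $h(L)=A\oplus a_0I$, so $\|R_{h(L)}\|\ge\|R_A\|$. Thus the noise amplification of a monotone graph filter can be exponential in the number of vertices, although bandlimited reconstruction has norm at most $\sec\theta$ at every cutoff frequency.

## X. Numerical Illustration

The table gives rounded values computed from formula (12) of the Appendix.

| $\theta$ | Ideal filter bound $\sec\theta$ | $k$ | Growth per cutoff $1/k$ | Exponent $(1-k)/2$ |
|---|---|---|---|---|
| $30^\circ$ | 1.155 | 0.9990 | 1.001 | 0.0005 |
| $45^\circ$ | 1.414 | 0.9708 | 1.030 | 0.0146 |
| $60^\circ$ | 2.000 | 0.8279 | 1.208 | 0.0860 |
| $75^\circ$ | 3.864 | 0.4922 | 2.032 | 0.2539 |

The exponent is positive for every angle, but for moderate angles it is far below the Wielandt value $1/2$.

## XI. Conclusion

Stability at every cutoff does not imply uniform stability for monotone filters. A mixed cutoff with logarithmic step $t$ costs at most a factor $e^{\gamma(t)}$, and all other cutoffs together cost a constant. Filters with equal steps attain this rate, which determines the worst case for every $n$ and $\kappa$. We have not optimized $C_\theta$, and we do not claim that (9) is attained by every filter with unequal steps. The growth is caused by minimizing the energy exactly: one linear reconstruction of norm at most $\sec\theta$ nearly minimizes all monotone energies at once.

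## Appendix: Basics of the Conformal Map of an Ellipse

The map $w\mapsto2w-1$ takes $\Omega$ to the ellipse with foci $\pm1$ and semiaxes $\sec\theta$ and $\tan\theta$. Put
$$q=\frac{\sec\theta-\tan\theta}{\sec\theta+\tan\theta}=\frac{1-\sin\theta}{1+\sin\theta}.$$
Let $k_0$ be the elliptic modulus with nome $q^2$, and let $K_0$ be its complete elliptic integral of the first kind. By Schwarz's formula [20, Ch. VI], the function
$$\zeta\mapsto\sqrt{k_0}\,\operatorname{sn}\Big(\frac{2K_0}\pi\arcsin\zeta;\ k_0\Big)$$
maps this ellipse conformally onto the unit disk. It takes the foci to $\pm\sqrt{k_0}$.

The pseudohyperbolic distance is conformally invariant, so $k=2\sqrt{k_0}/(1+k_0)$. By Landen's transformation, this is the modulus with nome $q$:
$$k=\left(\frac{2\sum_{j\ge0}q^{(j+1/2)^2}}{1+2\sum_{j\ge1}q^{j^2}}\right)^2. \tag{12}$$
In particular, $k\sim2\cos\theta$ as $\theta\to\pi/2$. The complementary modulus $\sqrt{1-k^2}$ has nome $\exp(\pi^2/\log q)$, which gives $1-k\sim8e^{-\pi^2/(2\theta)}$ as $\theta\to0$. This agrees with the threshold in Theorem 6.
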